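# A Randomized Combinatorial Algorithm for Integer Submodular Function Minimization in $n^{5/2}\log^{O(1)}(nM)$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that minimizes an integer-valued submodular function with $n^{5/2}\log^{O(1)}(nM)$ oracle calls and word operations. Here $n$ is the number of elements, $M$ bounds the absolute function values, and sets are passed to the oracle by reference. The algorithm returns an exact minimizer with high probability and uses $n\log^{O(1)}(nM)$ bits of memory. To our knowledge, it is the first whose total number of steps is subcubic in $n$ and polylogarithmic in $M$, although cutting plane methods make fewer oracle calls. It works with integer labels and nested partitions of the ground set, solves no linear system, and stores no convex combination of bases.

## 1 Introduction

Let $V$ be a set of $n\ge2$ elements. A set function $f$ on $V$ is *submodular* when
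$$f(S)+f(U)\ge f(S\cap U)+f(S\cup U)\qquad\text{for all }S,U\subseteq V.$$
We consider the problem of minimizing $f$ when it is given by an evaluation oracle, takes integer values, and satisfies $|f|\le M$ for a known integer $M\ge1$. We write EO for the time of one evaluation. The notation $\widetilde O$ hides powers of $\log(nM)$.

Grötschel, Lovász, and Schrijver [8] solved the problem in polynomial time by the ellipsoid method. Combinatorial polynomial algorithms were found by Schrijver [19] and by Iwata, Fleischer, and Fujishige [10]. Later work reached $\widetilde O(n^4\mathrm{EO}+n^5)$ weakly polynomial time [9, 11] and $O(n^5\mathrm{EO}+n^6)$ strongly polynomial time [16]. The latter bound has recently been attained by a fully combinatorial algorithm [21]. Our starting point is the algorithm of Iwata and Orlin [11]. It showed that labels, linear orderings, and a quadratic potential suffice for polynomial time, without flows or Gaussian elimination.

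The fastest known algorithms use cutting planes. Lee, Sidford, and Wong [14] obtained $\widetilde O(n^2\mathrm{EO}+n^3)$ time, and the logarithmic factors were improved in [12]. Ene and Nguyen [6] have made this bound strongly polynomial. Those methods, like the combinatorial ones, store a quadratic number of values. Stochastic subgradient methods [1, 3] have much cheaper iterations, but they are only pseudopolynomial. The bound $\widetilde O(nM^2\mathrm{EO})$ of [1] is already cubic when $M=n$.

This paper gives an algorithm that finds an exact minimizer with high probability in $\widetilde O(n^{5/2}\mathrm{EO})$ time and $\widetilde O(n)$ bits of memory. This improves the weakly polynomial combinatorial bounds by a factor of $n^{3/2}$ in oracle calls and $n^{5/2}$ in other operations. It also removes the cubic term of the cutting plane bounds. The price is a factor $\sqrt n$ more oracle calls than those methods make, so the total time is polynomially smaller when $\mathrm{EO}\le n^{1/2-\Omega(1)}$ and $\log M=n^{o(1)}$. The algorithm is not strongly polynomial, and it does not output a certificate of optimality.

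We work on a random access machine with $O(\log nM)$-bit words. Each queried set is a prefix of an ordering stored in a balanced search tree. The oracle receives the root and the length of the prefix, and any time spent reading the set counts toward EO. If sets must be written out in full, then $O(n)$ should be added to EO.

The algorithm orders the elements by integer labels, and it shifts the labels of whole classes of elements at once. The classes come from nested partitions generated by sets of small function value. A structural lemma shows that the classes of a coarse partition can take long steps. The partitions may at first be poorly aligned with the minimizer, so we perturb $f$ by a random modular function. Each round of $\widetilde O(n^2)$ steps then improves, in expectation, either the best known value or the alignment. After $\widetilde O(\sqrt n)$ rounds, the error bound can be halved and the classes of the first partition can be contracted.

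Several ingredients come from earlier work. The structural lemma uses Razborov's induction for submodular complexity measures [18]. The step rule is a randomized multilevel preconditioner in the sense of [2]. Hierarchies of sparse cuts, and their use in gradient methods, come from undirected flow algorithms [17, 20]. Random demands are used to expose sparse cuts in [13]. Our sampling structure adapts those of [1, 3] to bases whose norms vary widely.

Section 2 recalls base polyhedra, and Section 3 proves two lemmas on partitions. Section 4 describes the algorithm. Section 5 bounds its number of iterations. Section 6 implements an iteration in polylogarithmic amortized time and completes the proof.

## 2 Base polyhedra

This section fixes notation. See [7] for background.

For $x\in\mathbf R^V$ and $S\subseteq V$, put $x(S)=\sum_{v\in S}x(v)$. Let $\chi_S$ be the characteristic vector of $S$. Logarithms are to base two. For $z\in\mathbf Z^V$ and $\theta\in\mathbf Z$, put $[z\ge\theta]=\{v\mid z(v)\ge\theta\}$. This *level set* differs from both $\emptyset$ and $V$ for exactly $\operatorname{osc}(z)=\max z-\min z$ values of $\theta$.

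Let $h$ be submodular with $h(\emptyset)=h(V)=0$. Its base polyhedron is
$$\mathrm B(h)=\{y\in\mathbf R^V\mid y(V)=0,\ y(S)\le h(S)\text{ for all }S\subseteq V\}.$$
Given $z\in\mathbf Z^V$, order $V$ by nonincreasing $z$, breaking ties by a fixed order. Put $y_z(v)=h(S\cup\{v\})-h(S)$, where $S$ is the set of predecessors of $v$.

THEOREM 2.1 (Edmonds [5], Lovász [15]). *The vector $y_z$ belongs to $\mathrm B(h)$, and*
$$\widehat h(z):=\sum_{\theta\in\mathbf Z}h([z\ge\theta])=\langle y_z,z\rangle=\max\{\langle y,z\rangle\mid y\in\mathrm B(h)\}.$$

Thus $\widehat h$ is subadditive and is unchanged by adding $\chi_V$. For fixed $z$, the function $U\mapsto\widehat h(z+\chi_U)$ is submodular, because each of its terms $h([z\ge\theta]\cup(U\cap[z\ge\theta-1]))$ is submodular in $U$.

For $\tau\le\min\{f(\emptyset),f(V)\}$, define $h_\tau(\emptyset)=h_\tau(V)=0$ and $h_\tau(S)=f(S)-\tau$ for all other $S$. This function is submodular, since it arises from $f-\tau$ by lowering the values at $\emptyset$ and $V$. The same shift underlies the sliding technique of [4].

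Throughout, $X$ is a fixed minimizer of $f$, used only in the analysis, and $f^*=f(X)$.

## 3 Partitions generated by sets of small value

This section bounds the sums of a base over the classes of a partition, and then introduces two measures of progress. A family of sets *generates* the partition in which two elements share a class if no member of the family separates them.

LEMMA 3.1. *Let $h\ge0$ be submodular with $h(\emptyset)=h(V)=0$. Let $S_1,\dots,S_m$ generate the partition $\mathcal P$, and let $k\ge1$ be an integer with $2^{k-1}\ge m$. Put $\Lambda=\sum_ih(S_i)$. Then every $y\in\mathrm B(h)$ satisfies*
$$\sum_{C\in\mathcal P}|y(C)|\le2k\Big(20\Lambda-\sum_{i=1}^m y(S_i)\Big).$$

*Proof.* We may assume $m\ge1$. For $a\in\{0,\dots,k\}^m$, put $p_a=\sum_ia_i\chi_{S_i}$ and $G(a)=\widehat h(p_a)$. Then $0\le G(a)\le k\Lambda$. The function
$$\varphi_a(U)=\widehat h(p_a+\chi_U)-G(a)$$
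is submodular, vanishes at $\emptyset$ and $V$, and is at least $-k\Lambda$. We first find $a$ such that
$$\sum_i\big(\varphi_a(S_i)+\varphi_a(V\setminus S_i)\big)\le4k\Lambda.\tag{3.1}$$

Choose the $a_i$ independently from $\{1,\dots,k\}$, with $\Pr(a_i=r)$ proportional to $2^r$. Subadditivity gives $\varphi_a(S_i)\le h(S_i)$. Moreover, $\varphi_a(V\setminus S_i)=G(a-e_i)-G(a)$, where $e_i$ is the $i$th unit vector. Put $\sigma_i(a)=h(S_i)-y_{p_a}(S_i)\ge0$. Then
$$\sum_i\sigma_i(a)\le\sum_ia_i\sigma_i(a)=\sum_ia_ih(S_i)-G(a)\le k\Lambda.$$
By Theorem 2.1,
$$G(a-e_i)-G(a)\le-y_{p_{a-e_i}}(S_i)\le\sigma_i(a-e_i).$$
If $a_i\ge2$, then $a$ is exactly twice as likely as $a-e_i$. The event $a_i=1$ has probability at most $1/m$, and on it we use $G(a-e_i)-G(a)\le k\Lambda$. Hence
$$\mathbf E\,\varphi_a(V\setminus S_i)\le2\,\mathbf E\,\sigma_i(a)+k\Lambda/m.$$
The left side of (3.1) therefore has expectation at most $\Lambda+2k\Lambda+k\Lambda$. Fix $a$ satisfying (3.1), and write $\varphi=\varphi_a$.

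The next step follows Razborov [18]. Submodularity for the pairs $(Y,S)$ and $(Y\cup S,V\setminus S)$ gives
$$\varphi(Y\cap S)+\varphi(Y\setminus S)\le\varphi(Y)+\varphi(S)+\varphi(V\setminus S).$$
Let $Y_i$ be a uniformly random union of classes of the partition generated by $S_1,\dots,S_i$. It is distributed as the disjoint union $(Y_{i-1}\cap S_i)\cup(Y'_{i-1}\setminus S_i)$, where $Y'_{i-1}$ is an independent copy of $Y_{i-1}$. Thus
$$\mathbf E\varphi(Y_i)\le\mathbf E\varphi(Y_{i-1})+\varphi(S_i)+\varphi(V\setminus S_i).$$
It follows that $Y=Y_m$ satisfies $\mathbf E\varphi(Y)\le4k\Lambda$.

Let $U$ be the union of the classes $C\in\mathcal P$ with $y(C)>0$. The set $Y'=(Y\cap U)\cup(V\setminus(Y\cup U))$ has the same distribution as $Y$, and $Y\cap Y'=Y\cap U$. Consequently,
$$\mathbf E\varphi(Y\cap U)\le2\,\mathbf E\varphi(Y)-\mathbf E\varphi(Y\cup Y')\le9k\Lambda.$$
The sets $Y\cap U$ and $U\setminus Y$ are identically distributed and partition $U$. Hence $\varphi(U)\le18k\Lambda$, and
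$$y(U)\le\widehat h(p_a+\chi_U)-\langle y,p_a\rangle\le19k\Lambda+\sum_ia_i\big(h(S_i)-y(S_i)\big)\le k\Big(20\Lambda-\sum_iy(S_i)\Big).$$
Finally, $\sum_C|y(C)|=2y(U)$ because $y(V)=0$. ∎

For a partition $\mathcal P$, let $\Pi$ be the orthogonal projection that replaces each entry of a vector by the average over its class. Define
$$\operatorname{sp}(\mathcal P,S)=\sum_{C\in\mathcal P}\min\{|C\cap S|,|C\setminus S|\},\qquad H(\mathcal P)=\sum_{C\in\mathcal P}|C|\log|C|,$$
$$\Phi(\mathcal P)=\sum_{C\in\mathcal P}\min\{|C\cap X|,|C\setminus X|\}\log|C|.$$
A class with $\alpha$ elements in $S$ and $\beta$ outside $S$ contributes $2\alpha\beta/(\alpha+\beta)$ to $\|(I-\Pi)\chi_S\|_1$, and half as much to $\|(I-\Pi)\chi_S\|_2^2$. Therefore,
$$\|(I-\Pi)\chi_S\|_1\le2\operatorname{sp}(\mathcal P,S),\qquad\|(I-\Pi)\chi_S\|_2^2\ge\tfrac12\operatorname{sp}(\mathcal P,S).\tag{3.2}$$

LEMMA 3.2. *Let $\mathcal P'$, with projection $\Pi'$, arise from $\mathcal P$ by dividing one class into two parts, the smaller of which has $m$ elements. Then*

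- (a) $H(\mathcal P)-H(\mathcal P')\ge m$;
- (b) $0\le\operatorname{sp}(\mathcal P,S)-\operatorname{sp}(\mathcal P',S)\le m$ *for every* $S$;
- (c) $\|(\Pi'-\Pi)\chi_X\|_1\le2\big(\Phi(\mathcal P)-\Phi(\mathcal P')\big)$.

*Proof.* For (a), the class of each of $m$ elements shrinks by at least half. In (b), the first inequality holds because a minimum of sums is at least the sum of the minima. The second holds because the larger part alone loses at most $m$ from its term.

For (c), let the class $C$ have $c$ elements. Both sides are invariant under complementing $X$, so we may assume $a=|C\cap X|\le c/2$. Let $a'$ of these $a$ elements lie in the smaller part. The left side equals
$$2\Big|a'-\frac{am}{c}\Big|\le2\Big(a'+(a-a')\frac mc\Big).$$
The decrease of $\Phi$ is at least
$$a'\log\frac cm+(a-a')\log\frac{c}{c-m}\ge a'+(a-a')\frac mc.\qquad∎$$

## 4 A subcubic algorithm

This section describes the algorithm and its invariants. The algorithm contracts groups of elements as it proceeds. From now on, $V$ denotes the current ground set, while $n$ remains the original cardinality.

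We use the parameters
$$\varepsilon=2^{-10},\qquad J=\lceil\log n\rceil,\qquad\Gamma=2J/\varepsilon,\qquad Z=4\Gamma nJ,$$
$$k=1+\lceil\log Z\rceil,\qquad R=40k(J+1)Z,\qquad\rho=R/\varepsilon.$$
Thus $\rho=O(n\log^4n)$. The *step lengths* are $s_0=1$ and $s_j=2^{j-1}$ for $1\le j\le J$.

The algorithm maintains the best set $W$ found so far and an error bound $\delta$. It also maintains families $\mathcal S_0,\dots,\mathcal S_J$ of nonempty proper subsets of $V$. For each family it stores only the partition $\mathcal P_j$ that the family generates and the vector $\pi_j=\sum_{S\in\mathcal S_j}\chi_S$. The partition $\mathcal P_0$ consists of singletons, and each $\mathcal P_j$ refines $\mathcal P_{j+1}$. With $\Pi_j$ the projection for $\mathcal P_j$, put
$$D=\sum_{j=1}^J2^{-j}(I-\Pi_j),\qquad H=\sum_{j=1}^J2^{-j}H(\mathcal P_j),\qquad\Phi=\sum_{j=1}^J2^{-j}\Phi(\mathcal P_j).$$

Each *round* works with the fixed function $h=h_\tau$, where $\tau$ is the value of $f(W)$ at the start of the round.

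The procedure $\mathsf{Refine}(z)$ scans the distinct level sets $S\ne\emptyset,V$ of $z$. It replaces $W$ by $S$ if $f(S)<f(W)$. It also looks for the largest $j\in\{1,\dots,J\}$ with
$$h(S)+2\delta\le2^{-j}\Gamma\delta\cdot\operatorname{sp}(\mathcal P_j,S).\tag{4.1}$$
If there is one, then $S$ is *accepted at level $j$*. It is added to $\mathcal S_1,\dots,\mathcal S_j$, and the corresponding partitions are updated before the scan continues.

A round draws a random sign vector $\xi$. The *perturbation* $b$ is the vector $\delta D\xi$, with each entry rounded toward zero to a multiple of $\varepsilon\delta/n$. It is recomputed after each call to $\mathsf{Refine}$. Thus $\|b\|_\infty\le2\delta$ and $\|b-\delta D\xi\|_1\le\varepsilon\delta$.

An *envelope* for a label vector $p$ is a vector $\omega$ with
$$\omega(v)\ge|y_p(v)|+2\delta\quad(v\in V),\qquad\omega(V)=O(J)\,(\|y_p\|_1+n\delta).\tag{4.2}$$
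Section 6 shows how to sample from an envelope without computing $y_p$ in full.

Put $T=\rho/(\varepsilon\delta)$ and $\nu=nJ\delta/\rho$. Then $\nu T=nJ/\varepsilon$ and $\nu+1/T\le2\delta$.

**Procedure** $\mathsf{Round}$

**Step 0:** Put $\tau:=f(W)$ and $h:=h_\tau$. Make copies $\mathcal Q_j:=\mathcal P_j$ for $0\le j\le J$, and put $\pi:=2k\sum_{j=0}^Js_j\pi_j$. These stay fixed during the round. Draw $\xi\in\{-1,1\}^V$ uniformly, put $d:=0$, and apply $\mathsf{Refine}(\pi)$.

**Step 1:** If $|d(u)|>\rho$ for some $u$, the iteration is *corrective*. In this case put $g:=\operatorname{sgn}(d(u))\chi_{\{u\}}$ and $\omega:=\chi_{\{u\}}$. Otherwise the iteration is *regular*. In this case let $p=\pi+d$ and $g=y_p-b$, both held implicitly, and let $\omega$ be an envelope for $p$. Put $\Omega:=\omega(V)$.

**Step 2:** Draw $j\in\{0,\dots,J+1\}$ uniformly, do the following, and go to Step 1.

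- **(2-1)** If $j\le J$, draw an element $v$ with probability $\omega(v)/\Omega$, and let $C$ be its class in $\mathcal Q_j$. With probability $1/|C|$, compute $g(C)$ and $\omega(C)$. If they were computed, then with probability $|g(C)|/\omega(C)$ put $d:=d-s_j\operatorname{sgn}(g(C))\chi_C$.
- **(2-2)** If $j=J+1$ and the iteration is regular, choose one of three actions. With probability $\nu/\Omega$, apply $\mathsf{Refine}(p)$. With probability $1/(T\Omega)$, apply $\mathsf{Refine}(p)$ and end the round. Otherwise do nothing.

Let $\delta_0$ be the least power of two that is at least $2M$. The algorithm has $K=1+\log\delta_0$ *phases*.

**Algorithm** $\mathsf{SFMpartition}$

**Step 0:** Let $W$ be the better of $\emptyset$ and $V$, and put $\delta:=\delta_0$. Number the elements from $0$ to $n-1$. Let every $\mathcal S_j$ consist of the $J$ sets defined by the binary digits of these numbers.

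**Step 1:** Apply $\mathsf{Round}$ exactly $\lceil2000J\sqrt n\,\rceil\lceil\log(10K)\rceil$ times. If $\delta=1$, return $W$.

**Step 2:** Contract each class of $\mathcal P_1$ to one element. Put $(\mathcal S_0,\dots,\mathcal S_J):=(\mathcal S_1,\dots,\mathcal S_J,\emptyset)$ and $\delta:=\delta/2$. Go to Step 1.

Call a phase *sound* if the following hold at its start and at the start of every earlier phase: the minimizer $X$ is a union of current elements, and
$$f(W)-f^*\le\delta,\qquad\operatorname{sp}(\mathcal P_j,X)\le4^j\quad(1\le j\le J).\tag{4.3}$$
The first phase is sound.

Within a round, define
$$\|x\|_*=\sum_{j=0}^Js_j\sum_{C\in\mathcal Q_j}|x(C)|.$$
This norm is at least $\|x\|_1$. It will bound the second moment of a step, and the next lemma shows that the offset $\pi$ compensates for it.

LEMMA 4.1. *Throughout a sound phase, $|\mathcal S_j|\le2^{-j}Z$. In each of its rounds, $0\le\pi\le R/20$, $\|b\|_*\le R\delta$, and*
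$$\|y\|_*+\langle y,\pi\rangle\le R\delta\qquad\text{for all }y\in\mathrm B(h).\tag{4.4}$$

*Proof.* We claim that
$$\sum_{S\in\mathcal S_j}(f(S)-f^*+\delta)\le2^{-j}Z\delta.\tag{4.5}$$
Follow one family through the phases. Its index $i$ decreases whenever $\delta$ is halved, so $2^{-i}\delta$ is constant. The value $H(\mathcal P_i)$ starts at no more than $nJ$ and never increases, even under contraction. By Lemma 3.2(a), accepting $S$ at this level lowers it by at least $\operatorname{sp}(\mathcal P_i,S)$. At that moment, $f(S)-f^*+\delta\le h(S)+2\delta$, and afterwards $\delta$ only decreases. By (4.1), the sets accepted at this level contribute at most $2^{-i}\Gamma\delta nJ$ in total. Summing over $i\ge j$ gives at most $2^{-j}Z\delta/2$.

The initial sets contribute at most $2J\delta_0$. A family containing them has $2^{-j}\delta\ge\delta_0/(2n)$, so this is also at most $2^{-j}Z\delta/2$. This proves (4.5), and hence the bounds on $|\mathcal S_j|$ and $\pi$.

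We have $h_{f^*}\ge0$ and $\mathrm B(h)\subseteq\mathrm B(h_{f^*})$. Apply Lemma 3.1 to $h_{f^*}$ and each $\mathcal S_j$ at the start of the round, with $\Lambda\le2^{-j}Z\delta$. Multiplying by $s_j$ and summing gives (4.4).

A class of $\mathcal Q_j$ is a union of classes of the current $\mathcal P_i$ for each $i\le j$. So only the terms of $D$ with $i>j$ contribute to its sum. This gives $\sum_{C\in\mathcal Q_j}|b(C)|\le2^{1-j}n\delta+\varepsilon\delta$, whence $\|b\|_*\le R\delta$. ∎

To measure how much a label vector varies inside the current classes, define
$$N(z)=2\sum_{j=1}^J2^{-j}\sum_{\theta\in\mathbf Z}\operatorname{sp}(\mathcal P_j,[z\ge\theta]).$$

LEMMA 4.2. *We always have $\|Dz\|_1\le N(z)$. In a sound phase, after a call to $\mathsf{Refine}(z)$ and for the rest of that round,*
$$\delta N(z)\le\varepsilon\big(\widehat h(z)+2\delta\operatorname{osc}(z)\big).$$
*If the call lowers $H$ by $\Delta H$, then it lowers $N(z)$ by at most $2\operatorname{osc}(z)\Delta H$.*

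*Proof.* Up to a multiple of $\chi_V$, the vector $z$ is the sum of $\chi_{[z\ge\theta]}$ over $\min z<\theta\le\max z$. Since $D\chi_V=0$, the first claim follows from (3.2).

After a level set $S$ is scanned, each level $j$ either has $\operatorname{sp}(\mathcal P_j,S)=0$ or violates (4.1). Since $h(S)\ge-\delta$, in both cases
$$2^{-j}\Gamma\delta\operatorname{sp}(\mathcal P_j,S)\le h(S)+2\delta.$$
This persists by Lemma 3.2(b). Summing over $j$ and $\theta$, and using $2J/\Gamma=\varepsilon$, proves the second claim. The third follows from Lemma 3.2(a) and (b). ∎

## 5 The number of iterations

This section shows that a round takes $\widetilde O(n^2)$ iterations in expectation, and that the prescribed number of rounds completes a phase.

Fix a round of a sound phase. Until Lemma 5.4, all expectations are conditional on the state at its start and on $\xi$. Let $D_0$ be the matrix $D$ of the partitions $\mathcal Q_j$, and put $A=D_0+2^{-J}I$. We follow the two quantities
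$$\mathcal E=\langle d,Ad\rangle\ge0,\qquad\Psi=\langle d,A\chi_X\rangle.$$
Both start at zero. The *weight* of an iteration is $\lambda=1/((J+2)\Omega)$.

LEMMA 5.1. *Given the state before Step 2 of an iteration, the expected change of $\mathcal E$ is at most $\lambda(\|g\|_*-2\langle g,d\rangle)$. The expected change of $\Psi$ is $-\lambda g(X)$.*

*Proof.* Here let $\Pi_j$ denote the projection for $\mathcal Q_j$, and put $\Pi_{J+1}=0$. A class $C\in\mathcal Q_j$ is moved at level $j$ with probability $\lambda|g(C)|/|C|$. So the expected change of $d$ is $-\lambda Pg$, where $P=\sum_{j=0}^Js_j\Pi_j$.

The partitions are nested, so the ranges of $\Pi_i-\Pi_{i+1}$ for $0\le i\le J$ decompose $\mathbf R^V$ orthogonally. On the $i$th range, $P$ acts as $2^i$ and $A$ acts as $2^{-i}$. Hence $AP=I$. This gives the change of $\Psi$ and the linear term for $\mathcal E$.

It also gives $\langle\chi_C,A\chi_C\rangle\le2^{-j}|C|\le|C|/s_j$ for $C\in\mathcal Q_j$. The quadratic term therefore has expectation at most
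$$\sum_{j=0}^J\sum_{C\in\mathcal Q_j}\frac{\lambda|g(C)|}{|C|}\,s_j|C|=\lambda\|g\|_*.\qquad∎$$

In a corrective iteration, $\|g\|_*=2^J\le\rho$ and $\langle g,d\rangle>\rho$. The expected change of $\mathcal E$ is then at most $-\lambda\rho$.

The expected number of iterations is finite. Indeed, each regular iteration ends the round with probability bounded away from zero, and it raises $\mathcal E$ by a bounded amount. Each corrective iteration lowers the expectation of $\mathcal E\ge0$ by at least $\rho/(J+2)$. We may therefore sum the bounds of Lemma 5.1 over the round, by truncating it and passing to the limit.

Let $F$ be a bounded quantity determined by the state before Step 2 of a regular iteration. Write $\overline F$ for its expected value in the last iteration. A regular iteration is the last with probability $\lambda/T$, so
$$\mathbf E\sum_{\text{regular}}\lambda F=T\,\overline F.\tag{5.1}$$
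Let $w$ be the expected total weight of the corrective iterations. Let $\Delta\tau$ and $\Delta\Phi$ be the decreases of $f(W)$ and $\Phi$ during the round.

LEMMA 5.2. *We have $\overline{\widehat h(p)}\le\delta\rho$ and*
$$\overline{\|y_p\|_1}+\frac{\rho w}{T}\le31\varepsilon\delta\rho+6\rho\,\mathbf E\Delta\tau.$$
*The expected number of iterations in the round is $O(J^2\rho^2)$.*

*Proof.* In a regular iteration, $\operatorname{osc}(p)\le3\rho$. Since $g=y_p-b$ and $d=p-\pi$, Lemma 4.1 gives
$$\|g\|_*-2\langle g,d\rangle\le3R\delta-\|y_p\|_*-2\widehat h(p)+2\langle b,d\rangle.\tag{5.2}$$

We next bound the last term. By Lemma 4.2,
$$\langle b,d\rangle\le\delta\|Dd\|_1+\varepsilon\delta\rho\le\delta N(p)+\delta N(\pi)+\varepsilon\delta\rho.$$
Inequality (4.4) implies $\widehat h(\pi)\le R\delta$. Since Step 0 applies $\mathsf{Refine}(\pi)$, we have
$$\delta N(\pi)\le2\varepsilon R\delta\le\varepsilon\delta\rho.\tag{5.3}$$
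Let $\Delta H$ be the decrease of $H$ that $\mathsf{Refine}(p)$ would cause in the current state. Lemma 4.2 gives
$$\delta N(p)\le\varepsilon\widehat h(p)+6\varepsilon\delta\rho+6\delta\rho\,\Delta H.$$
This call is made with probability at least $\lambda\nu$, and $H$ decreases by at most $nJ$ in the round. By (5.1), $\nu T\,\overline{\Delta H}\le nJ$, that is, $\overline{\Delta H}\le\varepsilon$. Altogether,
$$\overline{\langle b,d\rangle}\le\varepsilon\,\overline{\widehat h(p)}+14\varepsilon\delta\rho.$$

Now sum the expected changes of $\mathcal E$, and use (5.1), (5.2), $R=\varepsilon\rho$, and $\mathcal E\ge0$. We obtain
$$(2-2\varepsilon)\,\overline{\widehat h(p)}+\overline{\|y_p\|_1}+\frac{\rho w}{T}\le31\varepsilon\delta\rho.$$
The first claim follows at once. The last iteration applies $\mathsf{Refine}(p)$, so every level set of the last $p$ has $h(S)\ge-\Delta\tau$. Hence $\widehat h(p)\ge-3\rho\Delta\tau$ in that iteration, which proves the second claim.

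Since $\Delta\tau\le\delta$, we have $\overline{\|y_p\|_1}\le7\delta\rho$ and $w\le7\delta T$. The expected number of iterations is $(J+2)(T\overline\Omega+w)$. By (4.2), this is $O(J^2T\delta\rho)=O(J^2\rho^2)$. ∎

The potential for a phase is
$$\Theta=\frac{f(W)-f^*}{\delta}+\Phi.$$
It is nonnegative and does not increase within a phase. Let $\Delta\Theta$ be its decrease during the round.

LEMMA 5.3. *We have*
$$6\,\mathbf E\Delta\Theta\ge\frac{\tau-f^*}{\delta}+\langle\xi,D_0\chi_X\rangle-34\varepsilon.$$

*Proof.* We bound the expected final value of $\Psi$ from both sides. By Lemma 3.2(c), at every moment of the round,
$$\|(D-D_0)\chi_X\|_1\le2\Delta\Phi.\tag{5.4}$$

We have $h(X)=f^*-\tau$. This also holds when $X$ is $\emptyset$ or $V$, since then $\tau=f^*$. Thus every regular iteration satisfies
$$-g(X)=b(X)-y_p(X)\ge\tau-f^*+\delta\langle\xi,D_0\chi_X\rangle-2\delta\Delta\Phi-\varepsilon\delta.$$
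A corrective iteration has $-g(X)\ge-1$. Lemmas 5.1 and 5.2 and equation (5.1) yield
$$\frac{\mathbf E\Psi}{T}\ge\tau-f^*+\delta\langle\xi,D_0\chi_X\rangle-2\delta\,\mathbf E\Delta\Phi-6\,\mathbf E\Delta\tau-32\varepsilon\delta.\tag{5.5}$$

For the upper bound, consider the state after the last call to $\mathsf{Refine}$. Since $\|d\|_\infty\le\rho$, Lemma 4.2 and (5.4) give
$$\begin{aligned}\Psi&=2^{-J}d(X)+\langle Dd,\chi_X\rangle+\langle d,(D_0-D)\chi_X\rangle\\&\le\rho+N(p)+N(\pi)+2\rho\Delta\Phi.\end{aligned}$$
Here $\mathbf EN(p)\le7\varepsilon\rho$ by Lemmas 4.2 and 5.2, and $N(\pi)\le\varepsilon\rho$ by (5.3). As $\rho/T=\varepsilon\delta$, we get
$$\frac{\mathbf E\Psi}{T}\le2\varepsilon\delta\,(1+\mathbf E\Delta\Phi).$$
Comparing this with (5.5) proves the lemma. ∎

LEMMA 5.4. *With probability at least $1-1/(10K)$, Step 1 of a sound phase ends with*
$$f(W)-f^*\le\delta/2,\qquad\operatorname{sp}(\mathcal P_j,X)\le4^j/8\quad(1\le j\le J).\tag{5.6}$$
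*In this case the next phase, if there is one, is sound. If there is none, then $W$ minimizes $f$.*

*Proof.* Suppose that (5.6) fails at the start of a round. We show that $\mathbf E\Delta\Theta\ge1/200$, where the expectation now includes $\xi$. Put $x=\langle\xi,D_0\chi_X\rangle$.

If $\tau-f^*>\delta/2$, the claim follows from Lemma 5.3 and $\mathbf Ex=0$.

Otherwise, $\operatorname{sp}(\mathcal P_j,X)>4^j/8$ for some $j$. Each vector $(I-\Pi_i)\chi_X$ is nonnegative on $X$ and nonpositive outside $X$. Together with (3.2), this gives
$$\|D_0\chi_X\|_2\ge2^{-j}\|(I-\Pi_j)\chi_X\|_2>1/4.$$
The variable $x$ is symmetric and satisfies $\mathbf Ex^4\le3(\mathbf Ex^2)^2$. Hölder's inequality therefore gives $\mathbf E\max\{x,0\}\ge1/(8\sqrt3)$. Since $\Delta\Theta\ge0$, Lemma 5.3 implies
$$6\,\mathbf E\Delta\Theta\ge\frac1{8\sqrt3}-34\varepsilon>\frac6{200}.$$

By (4.3), throughout the phase,
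$$\Theta\le1+J\sum_{j=1}^J2^{-j}\min\{4^j,n\}\le5J\sqrt n.$$
So from any state in the phase, the expected number of rounds until (5.6) holds is at most $1000J\sqrt n$. By Markov's inequality, each batch of $\lceil2000J\sqrt n\,\rceil$ rounds reaches (5.6) with conditional probability at least $1/2$. Once reached, (5.6) persists. This proves the probability bound.

Under (5.6), the integer $\operatorname{sp}(\mathcal P_1,X)$ is zero, so $X$ survives the contraction. Contraction does not increase $\operatorname{sp}(\mathcal P_j,X)$. After the indices are shifted, (4.3) holds because $4^{j+1}/8\le4^j$ and, for the new top level, $n\le4^J$. Finally, if $\delta=1$, then $f(W)=f^*$ by integrality. ∎

## 6 Sampling from extreme bases

This section constructs the envelopes and bounds the running time. The *cost* of an operation counts oracle calls and word operations together. The first lemma adapts the data structure of [1, 3].

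LEMMA 6.1. *Suppose that label vectors $q$ arrive one at a time, all with $\|y_q\|_1\le\mu$, and each after the first is specified by a list of changed entries. One can implicitly maintain a vector $\omega'\ge|y_q|$ for the latest $q$, with $\omega'(V)=O(J\mu)$. The initial cost and the memory are $\widetilde O(n)$, and the amortized cost per list entry is $\widetilde O(1)$. Computing $\omega'(v)$ or $\omega'(V)$, and sampling in proportion to $\omega'$, each cost $\widetilde O(1)$.*

*Proof.* First consider two vectors $q,q'$ that agree outside a set $L$. Let $m$ be their componentwise maximum. If $m(v)=q(v)$, then every predecessor of $v$ under $q$ also precedes $v$ under $m$. Submodularity gives $y_m(v)\le y_q(v)$. The same holds with $q'$ in place of $q$. Hence $y_m\le\max\{y_q,y_{q'}\}$. Since bases sum to zero,
$$\|y_m\|_1\le\|y_q\|_1+\|y_{q'}\|_1.\tag{6.1}$$

The elements outside $L$ have the same relative order under $q$ and $m$. They form at most $2|L|+1$ blocks that are consecutive in both orderings, and $y_q-y_m\ge0$ on them. The sum of $y_q-y_m$ over any interval of a block is obtained from four prefix values of $h$. At cost $\widetilde O(|L|+1)$, we tabulate these sums for the blocks and the values $|y_q(v)-y_m(v)|$ for $v\in L$. Binary search then samples in proportion to $|y_q-y_m|$ at cost $\widetilde O(1)$. We treat $|y_{q'}-y_m|$ in the same way. Call the resulting structure a *link* from $q$ to $q'$.

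Keep a stack $q_0,\dots,q_r$ of received vectors, with the latest on top. Store $y_{q_0}$ explicitly. For each $i\ge1$, store a link from $q_{i-1}$ to $q_i$, their maximum $m_i$, and a list $L_i$ that includes all entries where they differ. Lists may contain repetitions. Define
$$\omega'=|y_{q_0}|+\sum_{i=1}^r\big(|y_{q_{i-1}}-y_{m_i}|+|y_{q_i}-y_{m_i}|\big).$$
Then $\omega'\ge|y_{q_r}|$, and (6.1) gives $\omega'(V)\le(1+6r)\mu$.

When a vector arrives with a nonempty list, push it. While $r\ge2$ and $|L_{r-1}|\le2|L_r|$, discard $q_{r-1}$ and concatenate these two lists. If the top list now has more than $n$ entries, restart with the latest vector as $q_0$. Otherwise build the top link.

The list lengths decrease geometrically, so $r=O(J)$. Whenever an old list entry takes part in building a link, its list has grown by a factor of at least $3/2$. Each entry therefore takes part $O(J)$ times. A restart is charged to the more than $n$ entries that it discards.

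The labels and orderings of $q_i$ and $m_i$ are held in balanced search trees with subtree sizes. We derive them from the trees of $q_{i-1}$ by path copying. This uses $O(|L_i|J)$ new nodes, which are released with the link. ∎

The norm $\|y_p\|_1$ can vary widely during a round, whereas (4.2) refers to its current value. We therefore keep one structure for each bound $\mu=2^c$, where $0\le c\le\lceil\log(4nM)\rceil$. The largest bound is valid for every $p$. Each structure is initialized at its first use in the round. For each one, we record the labels that have changed since its last use.

In a regular iteration, start with the largest $c$ and do the following. Pass $p$ to structure $c$, and stop if $c=0$. Otherwise estimate $\|y_p\|_1$ to within $2^c/8$. If the estimate is at most $3\cdot2^c/8$, decrease $c$ by one and repeat. If not, stop.

When the estimates are accurate, structure $c$ receives only vectors with $\|y_p\|_1\le2^c$. The search stops with $c=0$ or $2^c\le4\|y_p\|_1$. Since $\delta\ge1$, the vector $\omega=\omega'+2\delta\chi_V$ from the last structure satisfies (4.2).

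To obtain an estimate, sample $v$ in proportion to $\omega'$ and average the values $\omega'(V)|y_p(v)|/\omega'(v)$. (If $\omega'=0$, the norm is zero.) These values have mean $\|y_p\|_1$ and lie between $0$ and $O(J2^c)$. By Hoeffding's inequality, $O(J^2\log(1/\eta))$ samples give error probability at most $\eta$.

THEOREM 6.1. *Let $f$ be an integer-valued submodular function on $n$ elements with $|f|\le M$, and suppose that sets are passed to its oracle by reference as described in Section 1. There is a randomized algorithm that finds a minimizer of $f$ with probability at least $1-1/(nM)$. It uses $n^{5/2}\log^{O(1)}(nM)$ oracle calls and operations on $O(\log nM)$-bit words, and $n\log^{O(1)}(nM)$ bits of memory.*

*Proof.* Consider first an ideal execution of $\mathsf{SFMpartition}$, in which each inaccurate norm estimate is replaced by the true norm. All its envelopes satisfy (4.2), so Section 5 applies. We bound its expected cost over the sound phases.

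Step (2-1) handles a class $C$ with probability $1/|C|$, at cost $\widetilde O(|C|)$. This covers evaluating $g$ and $\omega$ on $C$ and changing the labels. It also covers maintaining the list of elements with $|d(v)|>\rho$ and the amortized charges of Lemma 6.1. An iteration thus has expected cost $\widetilde O(1)$, apart from $\mathsf{Refine}$. By Lemma 5.2, the iterations of a round have expected cost $\widetilde O(n^2)$.

By (5.1), a round makes $\nu T+2=O(nJ)$ calls to $\mathsf{Refine}$ in expectation. A call sorts the labels and adds elements to $S$ one at a time, maintaining the numbers $|C\cap S|$. Including the recomputation of $b$, it costs $\widetilde O(n)$, plus $\widetilde O(n)$ for each accepted set. By Lemma 4.1, at most $Z$ sets are accepted in a phase.

A round therefore has expected cost $\widetilde O(n^2)$. There are $\widetilde O(\sqrt n)$ rounds in all, so the sound phases have expected total cost $\widetilde O(n^{5/2})$.

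Stop the actual execution, returning $W$, if its cost reaches a limit $B=\widetilde O(n^{5/2})$. Take $\eta=1/(10B)$, and take $B$ at least ten times the preceding bound. This is possible because that bound depends only logarithmically on $1/\eta$. Each of the following events has probability at most $1/10$:

- an estimate is inaccurate before the limit is reached;
- a sound phase of the ideal execution ends without (5.6);
- the sound phases of the ideal execution cost more than $B$.

If none of them occurs, Lemma 5.4 shows that the output is a minimizer. Taking the best output of $O(\log nM)$ independent executions gives the stated probability.

The partitions, label vectors, and sampling structures occupy $\widetilde O(n)$ words. Within the cost limit, every number has $\log^{O(1)}(nM)$ bits. All random choices have rational probabilities of this size, so each can be made from fair bits at expected cost $\widetilde O(1)$. ∎

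The maximal minimizer, which the algorithm of [11] returns, can be found within the same bounds and under the same assumptions. It is the unique minimizer of $(n+1)f(S)-|S|$.
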